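# Diffusion Limits for Networks of Double-ended Queues with Arbitrary Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a matching system with finitely many customer classes, an arbitrary compatibility graph and arbitrary fixed priority lists. Its state space is a union of orthants and is usually not convex. Arrivals are Poisson with state-independent rates, and patience times are exponential with rates of order $1/n$. For every choice of positive arrival rates, we prove that the centered and diffusion scaled queue length process converges to a continuous Markov process, provided that its initial states converge to a point of the limiting state space. The stationary distributions converge as well. No stability, resource pooling or state space collapse condition is assumed. The limit is an Ornstein–Uhlenbeck process inside each maximal face of its state space and spends no time elsewhere. In general we give no formula for its boundary behavior. For balanced, partially ordered markets whose traders try their own market first, we allow renewal arrivals and identify the limit completely, as the unique strong solution of an equation with oblique reflection in a non-convex cone.

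## 1. Introduction

A double-ended queue is a market for one good, in which either sellers or buyers wait, but never both. Most applications involve several such markets tied together. A taxi can serve a neighboring rank, a kidney can go to a patient of another blood type, and a sell order can be filled by a bid at any higher price. Such a system is described by a graph that says which classes of customers are compatible, and by priority lists that say whom an arriving customer prefers. Compatible customers never wait together, so the queue length vector lives in a union of orthants.

Liu, Gong and Kulkarni [16] obtained diffusion approximations and an interchange of limits for a single market with slowly reneging traders. They close by asking for diffusion approximations of a multidimensional double-ended queue, with the order book of Cont, Stoikov and Talreja [9] in mind, and they name the non-convex state space as the obstacle. Later work on one market allows general patience times (Liu [15]) and state-dependent arrivals (Varma and Maguluri [24]). Xie [26] treats matches that need one item from each of several categories. Gurvich and Ward [12] design asymptotically optimal controls for matching networks. For order books, Cont and de Larrard [8] keep only the two best queues. Almost, Lehoczky, Shreve and Yu [2] obtain a diffusion limit when orders are placed within two ticks of the opposite quote and the rates satisfy special relations.

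On general graphs, priority policies have mainly been studied for their stability. Mairesse and Moyal [17] and Moyal and Perry [19] show that the natural traffic conditions are not sufficient. In the fluid limits of [19], the drift of a long queue is an average over the equilibrium of the short ones. A similar averaging determines the thresholds of price-priority order books (Kelly and Yudovina [13], Swart [23]). Arnosti, Niazadeh, Nuti and Simon [3] show that static priority policies attain the best possible competitive ratio in matching with abandonment. We know of no earlier diffusion limit for priority matching on a general graph.

The classical route to a heavy traffic theorem (Reiman [21], Bramson [7], Williams [25]) uses a convex workload space and a well-behaved reflection matrix. It can fail even for ordinary multiclass networks (Dai and Wang [10]). Limits beyond its reach are known for particular models (Ramanan and Reiman [20], Atar and Budhiraja [4]). In a matching network the domain is not convex, and the directions of reflection may be unknown averages. We therefore use a different tool, the $\ell^1$ nonexpansiveness of priority matching observed by Moyal, Bušić and Mairesse [18]. With it we show that the scaled processes form a Cauchy sequence in law, without first finding an equation for the limit.

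Our contributions are as follows.

1. For Poisson arrivals and exponential patience times with rates of order $1/n$, a diffusion limit exists for every graph, all priority lists and all positive arrival rates (Theorem 4.2). This includes price-priority order books with finitely many prices.
2. In the same generality, the diffusion and steady state limits can be interchanged (Theorem 4.3).
3. For balanced ordered markets with own-market priority, the limit solves an explicit reflected equation, and arrivals may be renewal processes (Theorem 3.1). For a total order, the domain is the whole non-convex cone of [9].

Arrival rates do not depend on the state in this paper. Our results thus cover the state space of [9], but not its quote-dependent intensities.

Section 2 gives the model and Section 3 treats ordered markets. The general theorems are in Section 4, examples in Section 5 and open questions in Section 6. Proofs are in Appendix A.

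We write $|x|$ for the $\ell^1$ norm, $e_i$ for the unit vectors, and $x_A$ for $x$ with the coordinates outside $A$ set to zero. We identify $\mathbb R^A$ with the vectors supported on $A$. The $L^p$ norm is $\|\cdot\|_p$ and the Wasserstein distance of order one is $\mathcal W$. Weak convergence, in the Skorokhod topology for processes, is denoted by $\Rightarrow$. Constants $C$ may change from line to line.

## 2. Model formulation

Let $G$ be a finite simple graph on a set $V$ of $d$ *classes*. Customers arrive in finitely many *streams*. Each stream carries an ordered list of distinct classes. An arriving customer is matched with a waiting customer from the first nonempty class on its list, and both leave. There are two kinds of streams.

- A stream *of class $i$* lists all neighbors of $i$, in any order. An unmatched customer joins queue $i$. Every class has at least one such stream.
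- An *immediate* stream has an arbitrary list, and an unmatched customer is lost. Market orders are an example.

Several streams of one class can represent randomized priorities. Waiting customers abandon after independent exponential patience times. The states are the vectors in $\mathbb Z_+^V$ whose support is an independent set of $G$.

We also need systems without abandonment in which some queues are treated as inexhaustible, as in the induced chains of [11]. For $A\subset V$ we always write $B=V\setminus A$. The *$A$-system* has state space $\mathbb R^A\times\mathbb R_+^B$. An arrival carries a mass $r$, initially $1$, along its list. At class $j$ the update is
$$
(x_j,r)\mapsto\begin{cases}\big((x_j-r)^+,\,(r-x_j)^+\big),& j\in B,\\ (x_j-r,\,0),& j\in A.\end{cases}
$$
The mass left at the end is added to the class of the stream, or discarded if the stream is immediate. For $A=\emptyset$ and integer states, this is the matching rule above.

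Let the streams be independent Poisson processes $N_k$ with rates $\lambda_k>0$. Write $\Phi^A_{s,t}(x)$ for the state at time $t$ of the $A$-system started from $x$ at time $s$, and put $\Phi^A_t=\Phi^A_{0,t}$. Part (i) of the next lemma is the nonexpansiveness property of [18].

**Lemma 2.1.**

(i) *Each arrival moves the state by at most $1$, and $|\Phi^A_{s,t}(x)-\Phi^A_{s,t}(y)|\le|x-y|$.*

(ii) *For $w\in\mathbb R^A$ we have $\Phi^A_{s,t}(x+w)=\Phi^A_{s,t}(x)+w$. In particular,*
$$|\Phi^A_{s,t}(x)-x_A-\Phi^A_{s,t}(0)|\le|x_B|.\tag{2.1}$$

(iii) *If $A\subset A'$, the $A$-system and the $A'$-system, started from the same point, agree as long as the coordinates in $A'\setminus A$ are at least $1$.*

(iv) *If $f$ is $1$-Lipschitz, then $\|f(\Phi^A_t(x))-\mathbb Ef(\Phi^A_t(x))\|_p\le C_p(1+\sqrt t)$ for all $x$, $t$ and $p<\infty$.*

## 3. A special case: ordered markets

Let $(P,<)$ be a finite partially ordered set of markets, each with one stream of sellers and one of buyers. Sellers at $i$ are compatible with buyers at $j$ when $i\le j$. Every trader tries its own market first, and then the other compatible markets in an arbitrary order fixed for its stream.

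In the $n$-th system, let $X^n_i$ be the number of sellers minus the number of buyers waiting at $i$. Then $X^n$ takes values in the cone
$$\mathbb K=\{x\in\mathbb R^P:\text{ there is no pair }i<j\text{ with }x_i>0>x_j\}.$$
If $P$ is a set of prices, this says that all bids lie below all asks. For two prices, $\mathbb K$ is three quarters of the plane.

**Assumption 3.1.** The streams are independent renewal processes. Their interarrival times are strictly positive, have squares that are uniformly integrable in $n$, and have means and variances converging to positive limits. The seller and buyer rates at $i$ satisfy $\sqrt n(\alpha^n_i-\beta^n_i)\to c_i\in\mathbb R$. Sellers and buyers at $i$ abandon at rates $\theta_i/n$ and $\gamma_i/n$.

By the functional central limit theorem, the diffusion scaled net arrival processes converge to $c_it+\sigma_iW_i(t)$. Here $\sigma_i>0$ and the $W_i$ are independent standard Brownian motions.

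For $i<j$, let $F_{ij}$ be the set of $x\in\mathbb K$ that have exactly one zero coordinate and satisfy one of the following:

- (s) $x_i=0$, and $j$ is the first market with a negative coordinate on the list of the sellers at $i$;
- (b) $x_j=0$, and $i$ is the first market with a positive coordinate on the list of the buyers at $j$.

By transitivity, the sets $F_{ij}$ are disjoint. Consider the equation
$$
X_l(t)=x_l+c_lt+\sigma_lW_l(t)+\int_0^t(\gamma_lX_l^--\theta_lX_l^+)\,ds+\sum_{i<l}L_{il}(t)-\sum_{j>l}L_{lj}(t),\qquad l\in P.\tag{3.1}
$$
A solution consists of a continuous $\mathbb K$-valued path $X$ and continuous nondecreasing paths $L_{ij}$ with $L_{ij}(0)=0$, such that $dL_{ij}$ is carried by $\{t:X(t)\in F_{ij}\}$.

**Theorem 3.1.** *For each $x\in\mathbb K$, equation (3.1) has a strong solution, and it has at most one solution for each path of $W$. If Assumption 3.1 holds and the deterministic initial states satisfy $X^n(0)/\sqrt n\to x$, then $X^n(n\,\cdot)/\sqrt n\Rightarrow X$.*

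For one market this is the heavy traffic limit of [16, Theorem 4.3]. In general, $L_{ij}$ is the scaled number of trades between sellers at $i$ and buyers at $j$.

## 4. Fluid and diffusion approximations

We return to an arbitrary graph and arbitrary lists. Let $Q^n$ be the queue length vector of the $n$-th system. The following is the only assumption on the parameters.

**Assumption 4.1.** The streams are independent Poisson processes with rates $\lambda^n_k$, where $\sqrt n(\lambda^n_k-\lambda_k)\to b_k\in\mathbb R$ and $\lambda_k>0$. Customers of class $i$ abandon at rate $\theta_i/n$, where $\theta_i>0$.

Put $\Theta=\operatorname{diag}(\theta_i)$ and $\theta_0=\min_i\theta_i$. Let $\bar\lambda_i$ be the sum of $\lambda_k$ over the streams of class $i$.

### 4.1. Fluid approximation

We first find the centering and the limiting state space.

**Theorem 4.1.** *There is $v\in\mathbb R^V_+$, whose support $A_*$ is independent, such that $\Phi^\emptyset_t(0)/t\to v$ in $L^1$. If, for some $A$, $\Phi^A_t(0)/t$ converges in $L^1$ to a nonnegative vector, then that vector is $v$. The family*
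$$\mathcal N=\{A\supset A_*:\ A\text{ is independent and }\Phi^A_t(0)/t\to v\text{ in }L^1\}$$
*contains $A_*$. If $A\in\mathcal N$ and $A_*\subset A'\subset A$, then $A'\in\mathcal N$.*

The classes in $A_*$ are overloaded, and abandonment balances their growth at the level $nq$, where $q=\Theta^{-1}v$. Define
$$Z^n(t)=\frac{Q^n(nt)-nq}{\sqrt n},$$
and
$$O_A=\{z\in\mathbb R^V:\ z_i>0\text{ for }i\in A\setminus A_*,\ z_i=0\text{ for }i\notin A\},\qquad S=\bigcup_{A\in\mathcal N}O_A.$$
The set $S$ is a closed cone. It is convex only if $\mathcal N$ has a single maximal element.

### 4.2. Diffusion approximation

The following is our main result.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let the deterministic initial states satisfy $Z^n(0)\to z\in S$. Then $Z^n\Rightarrow Z$, where $Z$ is a continuous Markov process on $S$ started from $z$. Its transition function $P_t$ does not depend on the approximating sequence, and the following hold.*

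(i) *For $z,z'\in S$, $\ \mathcal W(P_t(z,\cdot),P_t(z',\cdot))\le e^{-\theta_0t}|z-z'|$.*

(ii) *Almost surely, for almost every $t$, the point $Z(t)$ lies in $O_A$ for some maximal $A\in\mathcal N$.*

(iii) *For maximal $A\in\mathcal N$, the limits*
$$\Sigma^A=\operatorname{diag}(v_i)_{i\in A}+\lim_{t\to\infty}\frac{\operatorname{Cov}(\Phi^A_t(0)_A)}t,\qquad b^A=\lim_{t\to\infty}\sum_k\frac{b_k}{\lambda_k}\frac{\operatorname{Cov}(\Phi^A_t(0)_A,N_k(t))}{t}$$
*exist, and $\Sigma^A\ge\operatorname{diag}(\bar\lambda_i)_{i\in A}$. If $z\in O_A$, then until it leaves $O_A$ the process $Z$ has the law of the Ornstein–Uhlenbeck process on $\mathbb R^A$ with drift $b^A-\Theta Z$ and covariance matrix $\Sigma^A$.*

**Remark 4.1.** By Lemma 2.1(i), $v$ is a Lipschitz function of $\lambda$. It therefore vanishes at every positive rate vector in the closure of the stability region of the system without abandonment. The proof of Theorem 4.2 does not use $\theta_i>0$ for $i\notin A_*$, for which we put $q_i=0$. Thus we also obtain a conventional heavy traffic limit, without abandonment, at all these rate vectors. The shape of the stability region need not be known.

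**Remark 4.2.** The proof compares the $A$-system at two scales, by downward induction on $A\in\mathcal N$. While either copy has a long queue outside $A$, the induction hypothesis and nonexpansiveness keep the distance between the copies from growing. When neither has, their queues outside $A$ are close anyway.

What remains is the push that the coordinates in $A$ receive while all other queues are short. This push can be of order $\sqrt n$, and tightness alone would allow its coefficient to oscillate slowly in $\log n$. A renewal decomposition gives an approximate functional equation that excludes such oscillation.

### 4.3. Interchange of the diffusion and steady state limits

The chain $Q^n$ is irreducible, and $|Q^n|$ is dominated by an infinite-server queue. So it has a unique stationary distribution, with finite mean. Let $\pi^n$ be the corresponding law of $Z^n$.

**Theorem 4.3.** *Under Assumption 4.1, $Z$ has a unique stationary distribution $\pi$, and $Z(t)\Rightarrow\pi$ from every initial state. Moreover, $\pi^n\Rightarrow\pi$.*

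## 5. Examples

**One market.** Let sellers and buyers arrive at rates $\alpha$ and $\beta$, with patience parameters $\theta$ and $\gamma$. If $\alpha=\beta$, then $S$ consists of two half-lines and $Z$ is the asymmetric Ornstein–Uhlenbeck process of [16]. If $\alpha>\beta$, then $S$ is a line and $Z$ has drift $-\theta Z$ and variance $2\alpha$. When $\theta\ne\gamma$, this differs from the drift stated in [16, Theorem 4.2]. In this regime no buyers wait, so $\gamma$ cannot enter.

**Two markets that help each other.** Take two balanced markets in which every seller is compatible with every buyer, and traders try their own market first. Then $v=0$, and $S$ consists of two quadrants that meet only at the origin. In each quadrant the directions of reflection are $(1,-1)$ and $(-1,1)$. The completely-$\mathcal S$ condition of the classical theory fails, but Theorem 4.2 applies.

**A load determined by averaging.** Following [17, 19], attach a class $4$ to vertex $3$ of the triangle $\{1,2,3\}$, and let class $3$ rank class $4$ last. Suppose that $|\lambda_1-\lambda_2|<\lambda_3$. In the $\{4\}$-system, queues $1$ and $2$ form a birth and death process that is empty with stationary probability
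$$p_0=\Big(1+\frac{\lambda_1}{\lambda_2+\lambda_3-\lambda_1}+\frac{\lambda_2}{\lambda_1+\lambda_3-\lambda_2}\Big)^{-1}.$$
If $\lambda_4=\lambda_3p_0$, then $v=0$ and $\{4\}\in\mathcal N$. Queue $4$ has a nondegenerate limit, whose variance includes the fluctuations of the short queues.

**Price priority.** Take one class of bids and one class of asks at each of finitely many prices. Let every order list the compatible prices from best to worst, and add market orders if desired. This is a finite-price version of the book in [13, 23], with cancellations. Theorems 4.2 and 4.3 apply for all positive arrival rates.

## 6. Extensions

Three questions remain.

1. Theorem 4.2 determines the boundary behavior of $Z$ only as a limit. It would be useful to have an equation like (3.1) for further graphs.
2. On a general graph we use Poisson arrivals, notably in Lemma 2.1(iv). With independent renewal streams, changing one interarrival time can reorder all later arrivals, so another argument is needed.
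3. Quote-dependent intensities, as in [2, 9], destroy nonexpansiveness. We do not know whether a diffusion limit always exists for them.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

We begin with an inequality for flows. Partition $P$ into $I$, $P_+$ and $P_-$, with no element of $P_+$ below an element of $P_-$. Let numbers $\ell_{ij}\ge0$, $i<j$, vanish whenever $i\in P_-$ or $j\in P_+$. Then
$$\sum_{i<j}\ell_{ij}\le C\sum_{l\in I}\Big|\sum_{i<l}\ell_{il}-\sum_{j>l}\ell_{lj}\Big|.\tag{A.1}$$
Indeed, this acyclic flow decomposes into paths of bounded length, leading from vertices with net outflow to vertices with net inflow. By transitivity no path leads from $P_+$ to $P_-$. So every path has an endpoint in $I$.

**Tightness.** We prove an oscillation inequality in the spirit of [5]. Write
$$X^n=X^n(0)+\xi^n+\sum_{i<j}(e_j-e_i)L^n_{ij},$$
where $\xi^n$ is the net input from arrivals and abandonments, and $L^n_{ij}$ counts trades across markets. Simultaneous arrivals are processed in any fixed order. Just after a jump of $L^n_{ij}$ we have $X^n_i\ge0\ge X^n_j$.

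Consider a run of consecutive events over which $\xi^n$ oscillates by at most $\omega$, where $\omega\ge1$. We claim that if all coordinates outside a set $I$ of size $k$ keep a strict sign, then $\sum L^n_{ij}$ increases by at most $C_k\omega$.

For $k=0$ this follows from (A.1). For $k\ge1$, split the run at the first moment when a coordinate in $I$ exceeds $(C_{k-1}+3)\omega$ in absolute value. In the first part the net flows at $I$ are $O(\omega)$, and (A.1) applies. In the second part, as long as that coordinate keeps its sign, the induction hypothesis bounds its displacement by $(C_{k-1}+1)\omega$. Steps have size one, so it keeps its sign to the end. This proves the claim.

Take $I=P$. The scaled abandonment process is the integral in (3.1) plus a martingale. Until the scaled state exceeds $n^{1/4}$, the predictable quadratic variation of this martingale is $O(n^{-1/4})$ on bounded intervals. Gronwall's inequality and the claim show that the scaled state is stochastically bounded. The claim then shows that the scaled versions of $X^n$, $L^n$ and the net arrivals are jointly tight, with continuous limits. Each limit $(X,L,W)$ satisfies (3.1), and $dL_{ij}$ is carried by $\{X_i\ge0\ge X_j\}$.

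Restart each stream at its first arrival after time $nt$. The restarted streams are independent of the past. By uniform integrability, the longest interarrival time involved is $o(\sqrt n)$ in probability, so they generate the same limiting increments. Hence $W$ is a Brownian motion in the filtration of $(X,L,W)$.

**The boundary condition.** A trade across markets can occur only when the market of the arriving trader is empty. Near a time at which $X$ has at most one zero coordinate, the other coordinates of $X^n$ have fixed strict signs for large $n$. These signs determine the partner. So on the set of such times, $dL_{ij}$ is carried by $\{X\in F_{ij}\}$.

It remains to show that $L$ does not charge times with two zero coordinates, an analogue of [22]. For $l\ne l'$, the process $Y=(X_l/\sigma_l,X_{l'}/\sigma_{l'})$ is a planar Brownian motion plus a continuous process of finite variation. Let $\|y\|$ be the Euclidean norm. The function $(\|y\|^2+\varepsilon^2)^{1/2}$ has gradient bounded by $1$ and Laplacian at least $(\|y\|^2+\varepsilon^2)^{-1/2}$. Itô's formula and monotone convergence give $\int_0^T\|Y\|^{-1}dt<\infty$ almost surely.

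Next apply Itô's formula to $y_1\varphi(y/\varepsilon)$, where $\varphi$ is smooth, supported in the unit disc and equal to $1$ near $0$. These functions tend to zero uniformly. Their gradients converge boundedly to $(1,0)1_{\{y=0\}}$, and their Laplacians are bounded by $C\|y\|^{-1}1_{\{\|y\|\le\varepsilon\}}$. Letting $\varepsilon\to0$, we find that the signed measure $\sum_idL_{il}-\sum_jdL_{lj}$ vanishes on $\{Y=0\}$.

Now fix a sign pattern whose zero set $I$ has at least two elements. Let $\ell_{ij}$ be the mass that $dL_{ij}$ gives to the times in $[0,T]$ with this pattern. All net flows at $I$ vanish, so $\ell=0$ by (A.1). Thus every limit is a solution.

**Uniqueness.** Let $X$ and $X'$ be solutions with the same $W$. Then $U=X-X'$ is continuous and of finite variation, and $dU_l$ vanishes on $\{U_l=0\}$. So $d|U|=\sum_ls_l\,dU_l$, where $s_l=\operatorname{sgn}U_l$ if $U_l\ne0$, and $s_l\in[-1,1]$ may be chosen freely if $U_l=0$. The drift contributes a nonpositive amount. It suffices to choose $s$, as a function of the signs of $X$, $X'$ and $U$, so that
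$$s_j\le s_i\ \text{ if }X\in F_{ij},\qquad s_j\ge s_i\ \text{ if }X'\in F_{ij}.$$

Suppose that $X\in F_{ij}$ is of type (s), so that $X_i=0>X_j$. If $X'_i<0$, then $s_i=1$. If $X_i'>0$, then $X'_j\ge0$ and $s_j=-1$. In both cases the constraint holds automatically. By symmetry, a constraint can fail only when the zero coordinate in question, say $i$, is a zero of both $X$ and $X'$. Then $s_i$ is free. Set all other free values to $0$.

A single constraint is met by taking equality. If there are two, and one is of type (s) and the other of type (b), they bound $s_i$ from the same side and are met by $1$ or $-1$. If $X\in F_{ij}$ and $X'\in F_{ij'}$ are both of type (s), we need $s_j\le s_{j'}$. This is clear if $j=j'$. If $j$ precedes $j'$ on the list, then $X_j<0<X_j'$ and $s_j=-1$. If $j'$ precedes $j$, then $s_{j'}=1$. Two constraints of type (b) are treated in the same way.

Hence $X=X'$. Since the $F_{ij}$ are disjoint, $L=L'$ as well. The same argument applies on each $[0,t]$, so the solution on $[0,t]$ is a measurable function of $W$ on $[0,t]$. Thus it is strong, and all subsequential limits have the same law. ∎

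### A.2. Proofs of Lemma 2.1 and Theorem 4.1

**Proof of Lemma 2.1.** Since $|a^+-b^+|+|a^--b^-|=|a-b|$, each elementary update is nonexpansive in $(x,r)$. This gives (i), and (ii) and (iii) are immediate.

By (i), resampling the arrivals in one unit interval changes $\Phi^A_t(x)$ by at most the number of old and new arrivals there. The Doob martingale that reveals one unit interval at a time therefore has increments bounded in $L^p$. Burkholder's inequality gives (iv). ∎

Let $\Lambda$ denote the total arrival rate. Displacements are bounded by Poisson counts, which supplies all the uniform integrability needed below.

**Proof of Theorem 4.1.** Suppose that $\Phi^A_t(0)/t\to v\ge0$ in $L^1$, and let $A'\subset A$. By Lemma 2.1(i), $t^{-1}\sup_{s\le t}|\Phi^A_s(0)-sv|\to0$ in probability. Started from $\varepsilon t\sum_{i\in A\setminus A'}e_i$, the two systems therefore agree on $[0,t]$ with probability tending to one. On that event $|\Phi^{A'}_t(0)-\Phi^A_t(0)|\le2d\varepsilon t$. Hence $\Phi^{A'}_t(0)/t\to v$.

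All assertions follow once we find one such pair $(A,v)$ with $v\in\mathbb R^A_+$. Note that the support of $v$ is then independent, because that of $\Phi^\emptyset_t(0)$ is.

We use a vanishing discount, as in [14]. Fix $t\ge1$. The map $x\mapsto(1-\varepsilon)\mathbb E\Phi^\emptyset_t(x)$ is a strict contraction of $\mathbb R_+^V$. Its fixed point satisfies
$$\mathbb E\Phi^\emptyset_t(x_\varepsilon)-x_\varepsilon=\frac{\varepsilon x_\varepsilon}{1-\varepsilon}=:tw_\varepsilon,\qquad w_\varepsilon\ge0,\quad|w_\varepsilon|\le\Lambda.$$
Along a sequence $\varepsilon\to0$ we have $w_\varepsilon\to w$, the coordinates of $x_\varepsilon$ in some set $A$ tend to infinity, and $(x_\varepsilon)_B$ tends to a finite vector $z$. Then $w\in\mathbb R^A_+$ and $\mathbb E\Phi^A_t(z)=z+tw$. Lemma 2.1 gives $\mathbb E|\Phi^A_{jt}(z)-z-jtw|\le Cj\sqrt t$ for all integers $j\ge1$. So
$$\limsup_{s\to\infty}\mathbb E|\Phi^A_s(0)/s-w|\le C/\sqrt t.$$
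Finally let $t\to\infty$ along a sequence on which $A$ is constant and $w$ converges. ∎

### A.3. A priori estimates

From now on we add, for each $i\in A_*$, an immediate stream with list $(i)$ and rate $v_i$. It represents the fluid part of the abandonment. For $A\supset A_*$ it only subtracts an independent Poisson process from coordinate $i$. We keep the notation $\Phi^A$ and $\Lambda$.

By Lemma 2.1(i), $\mathbb E|\Phi^A_t(0)|$ is subadditive, so $a_A=\lim_t\mathbb E|\Phi^A_t(0)|/t$ exists. The family $\mathcal N$ now consists of the independent sets $A\supset A_*$ with $a_A=0$.

For $A\in\mathcal N$, define subsets of $\mathbb R^A\times\mathbb R^B_+$ by
$$\mathcal X^A=\{x:A\cup\operatorname{supp}x_B\text{ is independent}\},\qquad S^A=\{x:A\cup\operatorname{supp}x_B\in\mathcal N\}.$$
The set $\mathcal X^A$ is invariant under $\Phi^A$, and $S^{A_*}=S$. Let $\rho=\rho_A$ be the distance to $S^A$. For maximal $A$ we have $\rho(x)=|x_B|$. By considering a nearest point of $S^A$, we see that for $x\in\mathcal X^A$ and $i\in B$,
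$$x_i>\rho_A(x)\quad\text{implies}\quad A\cup\{i\}\in\mathcal N\ \text{ and }\ \rho_{A\cup\{i\}}(x)\le\rho_A(x).\tag{A.2}$$

The first lemma is a continuous-time relative of the theorem of Akcoglu and Krengel [1] on $\ell^1$ nonexpansive maps.

**Lemma A.1.** *Let $\psi:[0,\infty)\to\mathbb R^V$ be bounded and Lipschitz, with $|\psi(s+h)-\psi(t+h)|\le|\psi(s)-\psi(t)|$ for all $s,t,h\ge0$. Then $\psi(t+h)-\psi(t)\to0$ as $t\to\infty$, for every $h$.*

**Proof.** Put $F(h)=\lim_t|\psi(t+h)-\psi(t)|$ for $h\in\mathbb R$, and let $M=\sup F$. Let $\chi$ be a locally uniform limit of $\psi(t_j+\cdot)$, with $t_j\to\infty$. Then $|\chi(s)-\chi(t)|=F(s-t)$. Choose $h_j$ such that $F(h_j)\to M$ and $\chi(h_j+\cdot)$ converges locally uniformly to some $\tilde\chi$. Then $|\tilde\chi(s)-\chi(t)|=\tilde F(s-t)$ for a continuous function $\tilde F\le M$ with $\tilde F(0)=M$.

Suppose that $\tilde F(h)=M$. The norm is a maximum of finitely many linear forms. By Baire's theorem, one of them, $\ell$, satisfies $\ell(\tilde\chi(s+h)-\chi(s))=M$ for all $s$ in an open interval. For $s,s'$ in that interval,
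$$\ell(\tilde\chi(s+h)-\chi(s'))+\ell(\tilde\chi(s'+h)-\chi(s))=2M.$$
Each term is at most $M$, so $\tilde F(h+s-s')=M$. Thus $\{\tilde F=M\}$ is open and closed, and $\tilde F\equiv M$. Since $|\tilde\chi(0)-\chi(h_j)|\to0$, we get $M=0$. ∎

**Lemma A.2.** *For $A\in\mathcal N$ there is $K$ such that*
$$\mathbb P\big(\rho(\Phi^A_{Kr}(x))>r/2\big)\le C_pr^{-p}$$
*for all $p$, all $r\ge1$ and all $x\in\mathcal X^A$ with $\rho(x)\le r$.*

**Proof.** Let $y\in S^A$ and $A'=A\cup\operatorname{supp}y_B$. Add $\varepsilon t$ to the coordinates in $A'\setminus A$ and compare with the $A'$-system. On the event $\sup_{s\le t}|\Phi^{A'}_s(0)|\le\varepsilon t-1$, this gives $|\Phi^A_t(y)-y|\le(2d+1)\varepsilon t$. Hence
$$\sup_{y\in S^A}\mathbb E|\Phi^A_t(y)-y|=o(t).\tag{A.3}$$

By Lemma 2.1(ii) we may assume that $x_A=0$. For points $x=x_r$ as in the statement, the functions
$$\psi_r(t)=r^{-1}\big(\mathbb E\Phi^A_{rt}(x_r)-x_r\big),\qquad\varrho_r(t)=r^{-1}\mathbb E\rho(\Phi^A_{rt}(x_r))$$
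are $\Lambda$-Lipschitz. Their locally uniform limit points $(\psi,\varrho)$, as $r\to\infty$, form a compact set. Fix one such limit.

Comparison with a nearest point of $S^A$, together with (A.3) and the Markov property, shows that $|\psi|\le2$ and that $\varrho$ is nonincreasing. By Lemma 2.1(iv),
$$\mathbb E|\Phi^A_{rt}(x_r)-x_r-r\psi(t)|=o(r).$$
Since $y\mapsto\mathbb E\Phi^A_{rh}(y)$ is nonexpansive, it follows that $\psi$ satisfies the hypotheses of Lemma A.1.

Pass to a subsequence with $x_r/r\to\bar x\in[0,\infty]^V$. Choose $t_j\to\infty$ and $\psi_\infty$ such that $\varepsilon_j=|\psi(t_j)-\psi_\infty|\to0$. Put $z=\bar x+\psi_\infty$ and $A'=A\cup\operatorname{supp}z_B$. This set is independent, because the process stays in $\mathcal X^A$. Take $c>0$ with $2\Lambda c<z_i$ for all $i\in A'\setminus A$.

Fix a large $j$. With probability tending to one, the process follows the $A'$-system during $[rt_j,r(t_j+c)]$. At time $rt_j$ its mass outside $A'$ is at most $r(\varepsilon_j+o(1))$. So (2.1) gives
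$$a_{A'}c\le|\psi(t_j+c)-\psi(t_j)|+2\varepsilon_j.$$
The right side tends to zero by Lemma A.1. Hence $A'\in\mathcal N$, and $\varrho(t_j)\le\varepsilon_j$.

Every limit $\varrho$ thus decreases to zero. By Dini's theorem there is $K$ with $\varrho(K)\le1/5$ for all of them. So $\mathbb E\rho(\Phi^A_{Kr}(x))\le r/4$ for large $r$, uniformly in $x$, and Lemma 2.1(iv) completes the proof. ∎

In the rest of this subsection and the next, $n$ is a real parameter. Write $\xi\prec a_n$ if $\|\xi\|_p\le C_{p,\eta}n^\eta a_n$ for all $p$ and all $\eta>0$, uniformly in the other parameters. This relation is preserved under maxima of polynomially many variables. An event holds *with overwhelming probability* if its complement has probability $O(n^{-p})$ for all $p$. By the Poisson bound on displacements, such complements are negligible in our moment estimates.

For $A\in\mathcal N$, put
$$\mu(t)=\mathbb E\Phi^A_t(0)_A,\qquad\beta(t)=\mathbb E|\Phi^A_t(0)_B|.$$
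By (2.1), $|\mu(2t)-2\mu(t)|\le\beta(t)$. Since $\mu(t)/t\to0$, we obtain
$$|\mu(t)|\le\sum_{j\ge0}2^{-j-1}\beta(2^jt).\tag{A.4}$$

**Lemma A.3.** *For $A\in\mathcal N$, uniformly in $x\in S^A$,*
$$\sup_{t\le n}\rho(\Phi^A_t(x))\prec1,\qquad\sup_{t\le n}|\Phi^A_t(x)-x|\prec\sqrt n.$$
*For $1\le\ell\le n$, the largest oscillation of $\Phi^A_\cdot(x)$ over a subinterval of $[0,n]$ of length $\ell$ is $\prec\sqrt\ell$.*

**Proof.** For the first bound, apply Lemma A.2 with $r=n^\eta$ at the multiples of $Kr$, and use the Poisson bound between them.

We prove the second bound by downward induction on $A$. Let $\sigma$ be the first integer time at which a coordinate $i\in B$ exceeds $n^{1/2+\eta}$. With overwhelming probability the following holds if $\sigma\le n$. By the first bound, (A.2) applies at time $\sigma$. By induction, the $(A\cup\{i\})$-system started there moves by at most $n^{1/2+\eta}/2$ in time $n$. By Lemma 2.1(iii), the $A$-system follows it. For maximal $A$, (A.2) shows instead that $\sigma>n$ with overwhelming probability.

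This settles the case $\sigma=0$. It also shows that $\sup_{t\le n}|\Phi^A_t(0)_B|\prec\sqrt n$. By (A.4), $|\mu(t)|\le C_\eta(1+t)^{1/2+\eta}$, and Lemma 2.1(iv) at integer times gives the second bound for $x=0$. If $\sigma>0$, then $|x_B|\le dn^{1/2+\eta}$, and (2.1) reduces the bound to the case $x=0$.

The last assertion follows from the first two. At each multiple of $\ell$, compare with the system restarted from a nearest point of $S^A$. ∎

### A.4. Comparison of two scales

Define
$$\Phi^{A,n}_{s,t}(x)=n^{-1/2}\Phi^A_{ns,nt}(\sqrt n\,x),\qquad\hat N^n_k(t)=n^{-1/2}(N_k(nt)-\lambda_knt).$$
Let $n$ be large, $m\in[n,4n]$ and $h=n^{-1/100}$. We couple two copies of the arrival streams, one to be used at scale $n$ and the other at scale $m$. The same coupling serves all $A$.

Let $\xi(\ell)$ be the vector made of $\Phi^A_\ell(0)$ for all maximal $A\in\mathcal N$ and of $N_k(\ell)-\lambda_k\ell$ for all $k$. Put $\ell_0=n^{3/4}$. For $\ell\in\{nh,mh\}$, let $J=\lfloor\ell/\ell_0\rfloor$, and let $\xi_1,\dots,\xi_J$ be the independent copies of $\xi(\ell_0)$ computed on consecutive intervals. By (2.1), (A.4) and Lemma A.3,
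$$|\xi_1|\prec\sqrt{\ell_0},\qquad|\mathbb E\xi_1|\prec1,\qquad\Big|\xi(\ell)-\sum_{j\le J}(\xi_j-\mathbb E\xi_j)\Big|\prec J+\sqrt{\ell_0}.$$

Smoothing a $1$-Lipschitz function with a Gaussian kernel of width $J^{-1/6}$ changes it by $O(J^{-1/6})$, and makes its third derivatives $O(J^{1/3})$. Lindeberg's replacement argument then shows that $(J\ell_0)^{-1/2}\sum_j(\xi_j-\mathbb E\xi_j)$ is within $\mathcal W$-distance $C_\eta n^\eta J^{-1/6}$ of the centered normal law with covariance $\operatorname{Cov}(\xi_1)/\ell_0$. This law is the same for both values of $\ell$, and $J\ge n^{0.24}/2$. Therefore
$$\mathcal W\big(n^{-1/2}\xi(nh),\,m^{-1/2}\xi(mh)\big)\le Cn^{-1/30}.\tag{A.5}$$

Couple these two vectors optimally, and sample the arrivals on $[0,nh]$ and $[0,mh]$ from their conditional laws. Repeat this independently on consecutive blocks. Each copy is then a family of Poisson streams. In scaled time, the pair starts afresh at every stopping time with values in $h\mathbb Z_+$.

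**Proposition A.1.** *There is $\varepsilon>0$ such that, under this coupling, for all $A\in\mathcal N$, $x\in S^A$, large $n$ and $m\in[n,4n]$,*
$$\mathbb E\sup_{t\le2}\Big(|\Phi^{A,n}_t(x)-\Phi^{A,m}_t(x)|+|\hat N^n(t)-\hat N^m(t)|\Big)\le Cn^{-\varepsilon}.\tag{A.6}$$

We first note a consequence of (A.6) for a given $A$. The supremum in (A.6) is $\prec1$. By interpolation, each of its $L^p$ norms is bounded by a negative power of $n$. Summing over dyadic scales gives
$$\sup_{n\ge1}\ \sup_{x\in S^A}\Big\|\sup_{t\le2}|\Phi^{A,n}_t(x)-x|\Big\|_p<\infty.\tag{A.7}$$

The proof of the proposition needs two more lemmas.

**Lemma A.4.** *Let $A\in\mathcal N$ be non-maximal, and suppose that (A.6) holds for all its proper supersets in $\mathcal N$. There is $c>0$ such that for $r\ge1$, $t\ge r^2$ and all $x$,*
$$\mathbb E\int_0^t1\{|\Phi^A_s(x)_B|\le r\}\,ds\le Ct\,(r^2/t)^c.$$

**Proof.** Choose $i\in B$ with $A'=A\cup\{i\}\in\mathcal N$. Let $M$ be the compensated Poisson process of class $i$ arrivals. In the $A'$-system started from $0$, the neighbors of $i$ are always empty. So these arrivals only increase coordinate $i$, and
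$$\Phi^{A'}_s(0)_i=M(s)+H(s),$$
with $H$ independent of $M$.

By (A.7) there is $L$ such that, for all $u\ge1$, $\sup_{s\le2u}|H(s)|\le L\sqrt u$ with probability at least $1/2$. By Donsker's theorem there are $c_0>0$ and $u_0\ge1$ such that, for $u\ge u_0$, with probability at least $2c_0$,
$$M\ge-\sqrt u\ \text{ on }[0,2u]\qquad\text{and}\qquad M\ge(L+3)\sqrt u\ \text{ on }[u,2u].$$
On both events, the $A$-system started from $(L+2)\sqrt u\,e_i$ follows the $A'$-system. Its $i$-th coordinate is then at least $(L+5)\sqrt u$ on $[u,2u]$. By Lemma 2.1, for every $x$ with $|x_B|\le\sqrt u$, with probability at least $c_0$ we have $\Phi^A_s(x)_i\ge2\sqrt u$ throughout $[u,2u]$.

Let $I(u)$ be the supremum over $x$ of the expected occupation time up to $u$. By the strong Markov property it suffices to take $|x_B|\le r$. Applying that property again at the first visit after time $u$ gives
$$I(2u)\le(2-c_0)I(u),\qquad u\ge u_0r^2.$$
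Iterate, starting from $I(u_0r^2)\le u_0r^2$. ∎

The hypothesis of the next lemma resembles the functional equation of de Haan's theory of regular variation [6, Chapter 3].

**Lemma A.5.** *Let $f$ be a bounded real function on a half-line $[s_0,\infty)$, and let $\nu>0$. Suppose that for every $s\ge s_0$ and $t\in[0,1]$ there is $R(s,t)\in[0,2]$ such that*
$$\big|f(s+a)-f(s)-R(s,t)\big(f(s+t+a)-f(s+t)\big)\big|\le C2^{-\nu s}\quad\text{for all }a\in[0,2].$$
*Then $f(s)=f_\infty+O(2^{-\nu's})$ for some constant $f_\infty$ and some $\nu'>0$.*

**Proof.** For integers $k$, let $\Delta_k=f(k+1)-f(k)$ and $R_k=R(k,1)$. Taking $a=1$ and $a=2$ gives $\Delta_k=R_k\Delta_{k+1}+O(2^{-\nu k})$ and $\Delta_{k+1}=R_k\Delta_{k+2}+O(2^{-\nu k})$. Hence
$$\Delta_k\Delta_{k+2}-\Delta_{k+1}^2=O(2^{-\nu k}),\qquad\Delta_k\Delta_{k+1}\ge-C2^{-\nu k}.\tag{A.8}$$

We claim that $\Delta_k$ decays exponentially. This is clear if $2^{\nu k/8}|\Delta_k|$ is bounded. Otherwise there are arbitrarily large $k$ with
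$$|\Delta_{k+1}|\ge2^{-\nu(k+1)/8},\qquad|\Delta_{k+1}|\ge2^{-\nu/8}|\Delta_k|.$$
Fix such a $k$, large enough that (A.8) forces $\Delta_k\ne0$, and put $p_j=\Delta_{j+1}/\Delta_j$. As long as $|\Delta_{j+1}|\ge2^{-\nu(j+1)/4}$, (A.8) gives $p_{j+1}/p_j=1+O(2^{-\nu j/2})$. For large $k$, induction then yields $|p_j|\ge2^{-\nu/4}$ and $|\Delta_{j+1}|\ge2^{-\nu(j+1)/4}$ for all $j\ge k$.

So $p_j$ converges exponentially fast to some $p\ne0$, and $\Delta_j\sim cp^j$ with $c\ne0$. Boundedness of $f$ excludes $|p|>1$ and $p=1$. The second part of (A.8) excludes $p=-1$. This proves the claim.

For real $s$, take $t=\lceil s\rceil-s$ and $a=1$. This gives $f(s+1)-f(s)=O(2^{-\nu's})$. Thus $f(s)=F(s)+O(2^{-\nu's})$ for a bounded $1$-periodic function $F$. Passing to the limit in the hypothesis, for all $s,s'$ and $a\in[0,2]$ we find $R\in[0,2]$ with
$$F(s+a)-F(s)=R\big(F(s'+a)-F(s')\big).$$
If the left side were nonzero, all increments of $F$ over length $a$ would have one sign and be bounded away from zero. Since $F$ is bounded, it is constant. ∎

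**Proof of Proposition A.1.** For maximal $A$ and for $\hat N$, sum (A.5) over the $O(1/h)$ blocks. By (2.1), restarting from $0$ costs $\prec n^{-1/2}$ per block. The oscillations within blocks are $\prec\sqrt h$. This gives (A.6) with $\varepsilon=1/300$.

Now let $A$ be non-maximal, and assume (A.6) for its proper supersets, with some $\varepsilon\le1/300$. Put $\delta=n^{-\varepsilon}$ and $r=\delta^{1/5}$. Let $\tau$ be the least multiple of $h$ with $\tau\ge\delta^{1/2}$, and call the multiples of $\tau$ *grid times*. Write
$$Y(t)=\Phi^{A,n}_t(x),\qquad Y'(t)=\Phi^{A,m}_t(x),\qquad D=(Y-Y')_A.$$

*Step 1: the coordinates in $B$.* Call a grid time $s$ *high* if $|Y(s)_B|>r$ or $|Y'(s)_B|>r$. At a high time let $y$ be the first of $Y(s),Y'(s)$ with $|y_B|>r$, and put
$$\epsilon_s=\sup_{s\le t\le s+\tau}|\Phi^{A,n}_{s,t}(y)-\Phi^{A,m}_{s,t}(y)|.$$
At other grid times put $\epsilon_s=0$.

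At a high time some coordinate $i\in B$ of $y$ exceeds $r/d$. With overwhelming probability $\rho(y)\le n^{-1/4}$, and (A.2) applies. Since $r/\sqrt\tau$ grows like a power of $n$, Lemma A.3 shows that, with overwhelming probability, both paths started from $y$ follow the $(A\cup\{i\})$-system on $[s,s+\tau]$. The induction hypothesis gives $\mathbb E\epsilon_s\le C\delta$. Hence $\mathbb E\sum_{s\le3}\epsilon_s\le C\delta/\tau\le Cr$.

For high $s$, $t\in[s,s+\tau]$ and any $w\in\mathbb R^A$, Lemma 2.1(i) and (ii) give
$$|Y(t)-Y'(t)-w|\le|Y(s)-Y'(s)-w|+\epsilon_s.\tag{A.9}$$
With $w=D(s)$, this says that $|(Y-Y')_B|$ grows by at most $\epsilon_s$. At a grid time that is not high, this distance is at most $2r$, and its change over the next step is $\prec\sqrt\tau$. Therefore
$$\Gamma:=\sum_{s\le3}\epsilon_s+\sup_{t\le3}|(Y(t)-Y'(t))_B|\quad\text{satisfies}\quad\mathbb E\Gamma\le Cr.\tag{A.10}$$

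*Step 2: a renewal decomposition of $D$.* Let $u$ be a grid time with $r^{1/2}\le u\le1$. Let $\sigma_0$ be the first grid time with $|Y_B|\le r$, and let $\sigma_{j+1}$ be the first such grid time that is at least $\sigma_j+u$. Put $J(t)=\#\{j:\sigma_j<t\}$, so that $J(2)\le3/u$. For finite $\sigma_j$, define
$$\zeta_j=\big(\Phi^{A,n}_{\sigma_j,\sigma_j+u}(0)-\Phi^{A,m}_{\sigma_j,\sigma_j+u}(0)\big)_A.$$
Given the past at $\sigma_j$, this vector has a fixed law, with $|\zeta_j|\prec\sqrt u$. Its mean is $g(u)$, where
$$g(t)=n^{-1/2}\mu(nt)-m^{-1/2}\mu(mt).$$

For $\sigma_j<2$, (2.1) gives
$$|D(\sigma_j+u)-D(\sigma_j)-\zeta_j|\le2r+\Gamma.$$
In each gap between the intervals $[\sigma_j,\sigma_j+u)$, and before $\sigma_0$, all grid times are high. Iterate (A.9), with $w$ equal to the value of $D$ at the start of the gap. This shows that, up to time $2$, $D$ moves by at most $\Gamma$ in each gap. An unfinished last interval contributes $\prec\sqrt u$. Since $r/u\le u$, we obtain
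$$\mathbb E\sup_{t\le2}\Big|D(t)-\sum_{j<J(t)}\zeta_j\Big|\le Cu^{1/3}.\tag{A.11}$$

*Step 3: the mean of $D$.* Take $x=0$ and the least admissible $u$. Then $\sigma_0=0$ and $\mathbb ED(t)=g(t)$. Taking expectations in (A.11) gives
$$g(t)=U(t)g(u)+O(r^{1/6}),\qquad U(t)=\mathbb EJ(t),\qquad0<t\le2.$$
The function $U\ge1$ is nondecreasing. It is determined by the law of $Y$, so it depends on $n$ but not on $m$. For $t\in[0,1]$ we deduce
$$g(1)=\frac{U(1)}{U(2^t)}\,g(2^t)+O(r^{1/6}).\tag{A.12}$$

Put $f(s)=2^{-s/2}\mu(2^s)$. With $m=2n$, (A.10) gives $|\beta(n)/\sqrt n-\beta(2n)/\sqrt{2n}|\le Cr$. Summing over dyadic scales, we get $\beta(t)\le C\sqrt t$ for $t\ge1$. By (A.4), $f$ is bounded on $[0,\infty)$.

Write $n=2^s$ and $m=2^{s+a}$. Then $g(2^t)=2^{t/2}(f(s+t)-f(s+t+a))$. So (A.12) says that each coordinate of $f$ satisfies the hypothesis of Lemma A.5, with
$$R(s,t)=2^{t/2}\,U(1)/U(2^t),\qquad\nu=\varepsilon/30.$$
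Consequently there is $\nu'\in(0,1/2]$ such that, for every admissible $u$,
$$|g(u)|\le C\sqrt u\,(nu)^{-\nu'}\le Cn^{-\nu'}.$$

*Step 4: the fluctuations of $D$.* Return to a general $x\in S^A$. Let $u$ now be the least grid time that is at least $n^{-\kappa}$, where $\kappa=\min(\nu'/2,\varepsilon/10)$. This $u$ is admissible, and $J(2)|g(u)|\le Cn^{-\nu'/2}$. By Doob's inequality,
$$\mathbb E\sup_{t\le2}\Big|\sum_{j<J(t)}(\zeta_j-g(u))\Big|^2\le C_\eta n^\eta\,u\,\mathbb EJ(2).$$
With overwhelming probability, $|Y_B|\le u^{1/3}$ on all the disjoint intervals $[\sigma_j,\sigma_j+u)$ with $\sigma_j<2$. So Lemma A.4 gives
$$u\,\mathbb EJ(2)\le\mathbb E\int_0^31\{|Y(t)_B|\le u^{1/3}\}\,dt+O(n^{-1})\le Cu^{2c/3}+O(n^{-1}).$$
Choose $\eta$ small. Together with (A.11), these estimates bound $\mathbb E\sup_{t\le2}|D(t)|$ by a negative power of $n$. With (A.10), this proves (A.6) for $A$, with a smaller exponent. The induction has finitely many steps. ∎

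### A.5. Proofs of Theorems 4.2 and 4.3

**The limit of the $A$-systems.** The errors in (A.6) are summable over dyadic scales. So for $x\in S^A$ the laws of $(\Phi^{A,n}_\cdot(x),\hat N^n)$ form a Cauchy family for a complete Skorokhod metric on $[0,2]$, and they converge. Rescaling $n$ gives convergence on every bounded interval. The limit is continuous because the jumps vanish. Its first component stays in $S^A$ by Lemma A.3.

Let $\Psi^{A,n}$ be defined like $\Phi^{A,n}$, but with the rates $\lambda^n_k$. The added streams keep their rates. The likelihood ratio of the arrivals on $[0,nT]$ is bounded in $L^2$, and it equals
$$\exp\Big(\sum_k\Big[\frac{b_k}{\lambda_k}\hat N^n_k(T)-\frac{b_k^2T}{2\lambda_k}\Big]+o_{\mathbb P}(1)\Big).$$
Together with Lemma 2.1(i), this shows that whenever $x_n\to x\in S^A$, the process $\Psi^{A,n}_\cdot(x_n)$ converges weakly to a continuous $S^A$-valued process. The limit law depends only on $x$ and the limiting parameters. By (A.7), scaling and the Cauchy–Schwarz inequality,
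$$\Big\|\sup_{t\le\kappa}|\Psi^{A,n}_t(x)-x|\Big\|_p\le C_{p,T}\sqrt\kappa+2\rho(x),\qquad x\in\mathcal X^A,\quad1/n\le\kappa\le T.\tag{A.13}$$

Let $A$ be maximal. By (2.1), (A.4) and Lemma A.3, the limit of $(\Phi^{A,n}_\cdot(0),\hat N^n)$ is centered and has stationary independent increments. It is therefore a Brownian motion, and (A.7) gives convergence of the covariances. After the change of measure, $\Psi^{A,n}_\cdot(0)$ converges to a Brownian motion $W^A$ on $\mathbb R^A$ with drift $b^A$ and covariance $\Sigma^A$. The term $\operatorname{diag}(v_i)$ comes from the added streams. Arrivals of the classes in $A$ enter as independent summands, as in Lemma A.4, so $\Sigma^A\ge\operatorname{diag}(\bar\lambda_i)$.

**Abandonment as a perturbation.** Let $\Pi_i$ be independent unit-rate Poisson point processes on $\mathbb R_+\times\mathbb R$. A customer of class $i$ abandons at each point $(s,y)$ with $0<y\le\theta_iQ_i^n(s-)/n$. At time $s=nt$, this upper level equals $v_i+\theta_iZ^n_i(t-)/\sqrt n$.

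Use the points with $0<y\le v_i$ as the added streams. Let $\sqrt n\,R^n_i(t)$ count the points up to time $nt$ between the levels $v_i$ and $v_i+\theta_iZ^n_i/\sqrt n$, each with the sign of $Z_i^n$. Until a queue in $A_*$ is empty, $Z^n$ follows $\Psi^n:=\Psi^{A_*,n}$, interrupted by the jumps of $-R^n$.

Let $\tilde Z^n$ follow this rule for all time, with $R^n$ computed from $\tilde Z^n$. Let $\bar R^n$ be the total variation of $R^n$. By Lemma 2.1(i),
$$|\tilde Z^n(t)-\Psi^n_{s,t}(\tilde Z^n(s))|\le\bar R^n(t)-\bar R^n(s).\tag{A.14}$$
The compensators of $R^n$ and $\bar R^n$ are $\int\Theta\tilde Z^n\,ds$ and $\int|\Theta\tilde Z^n|\,ds$. Hence (A.13), (A.14) and Gronwall's inequality give
$$\sup_n\mathbb E\sup_{t\le T}|\tilde Z^n(t)|<\infty.\tag{A.15}$$
In particular, $Z^n=\tilde Z^n$ on $[0,T]$ except with probability $O(n^{-1/2})$. The martingale parts of $R^n$ and $\bar R^n$ have variance $O(n^{-1/2})$, so they vanish in the limit.

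Next we show that
$$\sup_{t\le T}\rho(\tilde Z^n(t))\to0\quad\text{in probability},\tag{A.16}$$
where $\rho$ is the distance to $S$. Apply Lemma A.2 with $r=\max(n^{1/4},\sqrt n\,\rho(Z^n(0)))$, which is $o(\sqrt n)$. Couple the streams with rates $\lambda^n$ and $\lambda$ by thinning. Work on the event $\sup_{t\le T}|\tilde Z^n|\le M$.

In an unscaled time interval of length $Kr$, the number of unshared arrivals and jumps of $R^n$ is dominated by a Poisson variable of mean $o(1)$. With probability tending to one, this number is at most $r/2$ in all the consecutive intervals. By Lemma A.2, the unscaled distance to $S$ then remains at most $r$ at all multiples of $Kr$, again with probability tending to one. It is $O(r)$ between them. This proves (A.16).

**Tightness and convergence.** Fix a small $\kappa>0$ and put $t_j=j\kappa$. Let $\omega$ be the largest oscillation of $\tilde Z^n$ or $\Psi^n_{t_j,\cdot}(\tilde Z^n(t_j))$ on $[t_j,t_{j+1}]$, over all $t_j\le T$. By (A.13) with $p=4$ and (A.14)–(A.16), $\omega\to0$ in probability when first $n\to\infty$ and then $\kappa\to0$. So $Z^n$ is tight, and its limits are continuous and $S$-valued.

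On $[t_j,t_{j+1}]$, both paths obey the rules of the $A'$-system, where
$$A'=A_*\cup\{i:\tilde Z^n_i(t_j)>\omega+n^{-1/2}\}.$$
Jumps of $R^n$ in the coordinates of $A'$ commute with these rules, by Lemma 2.1(ii). The other coordinates are at most $2\omega+n^{-1/2}$ on the interval, so their jumps add up to at most $C\kappa\omega+o_{\mathbb P}(1)$. Replacing $R^n$ by its compensator, we obtain
$$\big|\tilde Z^n(t_{j+1})-(\mathrm{Id}-\kappa\Theta)\Psi^n_{t_j,t_{j+1}}(\tilde Z^n(t_j))\big|\le C\kappa\omega+o_{\mathbb P}(1).$$
Here $o_{\mathbb P}(1)$ refers to $n\to\infty$ with $\kappa$ fixed.

Define a Markov chain by
$$\Xi^n_0=Z^n(0),\qquad\Xi^n_{j+1}=(\mathrm{Id}-\kappa\Theta)\Psi^n_{t_j,t_{j+1}}(\Xi^n_j).$$
Its steps are nonexpansive, so the errors add:
$$\max_{t_j\le T}|\tilde Z^n(t_j)-\Xi^n_j|\le CT\omega+o_{\mathbb P}(1).$$
The transition laws of this chain converge along every sequence $x_n\to x\in S$, and their limits are carried by $S$. So for fixed $\kappa$ the chain converges in law, to a chain whose law depends on the initial states only through $z$. Every subsequential limit of $Z^n$ is the limit, as $\kappa\to0$, of the interpolations of these limiting chains. It is therefore unique, and $Z^n\Rightarrow Z$.

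Every $z\in S$ is a limit of admissible initial states, and convergence holds along all such sequences. The Markov property therefore passes to $Z$.

**Properties (i)–(iii).** Run two copies of $Q^n$ with the same arrivals and the same $\Pi_i$. Their distance never increases, and it decreases by one at a rate of at least $\theta_0/n$ times the distance. So the transition function $P^n_t$ of $Z^n$ satisfies
$$\mathcal W(P^n_t(z,\cdot),P^n_t(z',\cdot))\le e^{-\theta_0t}|z-z'|.\tag{A.17}$$
Lower semicontinuity of $\mathcal W$ gives (i).

For (ii), fix a non-maximal $A\in\mathcal N$ and $\eta,M>0$. Work on the event that $\omega<\eta/2$ and $|\tilde Z^n|\le M$ on $[0,T+1]$. Consider an interval $[t_j,t_{j+1}]$ during which $\tilde Z^n$ visits the open set
$$\{z:\ z_i>\eta\text{ for }i\in A\setminus A_*,\ |z_B|<\kappa\}.$$
Throughout this interval, $\tilde Z^n$ obeys the rules of the $A$-system, apart from the jumps of $R^n$. It thus stays within $C_M\kappa+o_{\mathbb P}(1)$ of $\Phi^{A,n}_{t_j,\cdot}(\tilde Z^n(t_j))$. For small $\kappa$, outside an event of vanishing probability, the time spent in the open set is therefore at most
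$$\sum_{t_j\le T}\int_{t_j}^{t_{j+1}}1\big\{|\Phi^{A,n}_{t_j,t}(\tilde Z^n(t_j))_B|\le\kappa^{3/4}\big\}\,dt.$$
By Lemma A.4, this sum has mean at most $C_T\kappa^{c/2}$. Occupation times of open sets are lower semicontinuous functions of the path. Let $n\to\infty$, then $\kappa\to0$, and finally $M\to\infty$ and $\eta\to0$. We find that $Z$ spends no time in $O_A$.

For (iii), let $A$ be maximal and $z\in O_A$. As long as the coordinates in $A\setminus A_*$ are positive, Lemma 2.1 gives
$$\big|\tilde Z^n(t)-Z^n(0)_A-\Psi^{A,n}_t(0)+R^n(t)_A\big|\le|Z^n(0)_B|+|R^n(t)_B|.$$
Pass to a joint limit. Before $Z$ leaves $O_A$ we have $Z_B=0$, so the right side vanishes in the limit. Up to that time,
$$Z(t)=z+W^A(t)-\int_0^t\Theta Z(s)\,ds.$$
This completes the proof of Theorem 4.2. ∎

**Proof of Theorem 4.3.** Take initial states $z_n\to0$. On the event that $Z^n$ and $\tilde Z^n$ differ before time $1$, which has probability $O(n^{-1/2})$, use the bound
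$$|Z^n(1)|\le C\sqrt n+n^{-1/2}|N-\mathbb EN|,$$
where $N$ is the number of arrivals by time $n$. Together with (A.15), this gives $\mathbb E|Z^n(1)|\le C$.

By (A.17),
$$\mathcal W(\delta_{z_n},\pi^n)\le\mathbb E|Z^n(1)-z_n|+e^{-\theta_0}\,\mathcal W(\delta_{z_n},\pi^n).$$
So $\mathcal W(\delta_{z_n},\pi^n)$ is bounded, and $\{\pi^n\}$ is tight. Applying (A.17) again gives
$$\mathcal W(P^n_t(z_n,\cdot),\pi^n)\le Ce^{-\theta_0t}.$$

By Theorem 4.2, every limit point $\pi$ of $\pi^n$ satisfies $\mathcal W(P_t(0,\cdot),\pi)\le Ce^{-\theta_0t}$. Hence $\pi=\lim_tP_t(0,\cdot)$, and $\pi^n\Rightarrow\pi$. Theorem 4.2(i) shows that $P_t(z,\cdot)\Rightarrow\pi$ for every $z\in S$, and that $P_t$ preserves bounded continuous functions. So $\pi$ is the unique stationary distribution of $Z$. ∎
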